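# Geometry-Aware Transfer Bounds via the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware domain adaptation scores the overlap of two feature matrices $A,B$ by $\|A\|_*+\|B\|_*-\|[A,B]\|_*$. The transferability theorem of Luo, Ren and Chen bounds this score by $(2-\sqrt2)\alpha d$ when both matrices have $d$ rows and spectral norm at most $\alpha$. Their proof combines a tensor partition inequality with a two-variable maximization. We show that neither is needed: after raising every singular value of $A$ and $B$ to $\alpha$, the bound is one application of the triangle inequality. The same argument determines all cases of equality. The same construction also gives a short proof of their trade-off theorem, one of whose equality conditions needs a correction.

## 1. Introduction

Unsupervised Domain Adaptation (UDA) uses labeled source data to classify unlabeled target data drawn from a different distribution. Good features should align the two domains and keep the classes apart. Luo, Ren and Chen (2021) express both requirements through nuclear norms. Their transferability theorem (Theorem 3.2 there) gives the largest possible alignment score. Their trade-off theorem (Theorem 3.3 there) shows that the two requirements are compatible up to the weight ratio $1+\sqrt2$.

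The original proof of the transferability theorem first bounds $\|[A,B]\|_*$ below in terms of $\|A\|_*$ and $\|B\|_*$, using an imported result, and then optimizes over these two numbers. In this work we instead move $(A,B)$ to a nearby extremal pair and measure the length of the move. The contributions are as follows.

- We prove the transferability bound in one line. The equality case is proved in its later "if and only if" form (Luo et al., 2024).
- We derive both bounds of the trade-off theorem from a single chain of inequalities, and supply a hypothesis missing from its second equality condition.
- We assume only the singular value decomposition (SVD). Even the triangle inequality for the nuclear norm is proved below.

## 2. Related Work

### 2.1 Norm-Based Learning

Qiu and Sapiro (2015) learn separated class subspaces using the fact that the nuclear norm is additive on blocks with orthogonal column spaces. Luo, Ren and Chen (2021) add the domain alignment term and state the two theorems treated here. That paper prints a proof of the first only. Luo et al. (2024) sharpen the first to a characterization of equality and drop a redundant hypothesis from the second. Their proofs are in supplementary material that we have not seen, so our comparison is with the 2021 proof.

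### 2.2 Partitioned Matrices and Polar Factors

The 2021 proof rests on
$$\|A\|_*^2+\|B\|_*^2\le\|[A,B]\|_*^2. \tag{1}$$
For matrices this goes back to Bhatia and Kittaneh (1990). Li (2016) proved a tensor version, and Kong (2019) simplified Li's proof. Our proof of the transferability theorem uses neither (1) nor a substitute for it. For the trade-off theorem we need a weaker, known inequality, which we prove in Lemma 3.2.

Our tools are classical. Replacing singular values by a constant gives a multiple of the polar factor, whose role as a nearest unitary matrix is due to Fan and Hoffman (1955). Inequality (4) below is the elementary case of von Neumann's (1937) duality. What we add is the observation that the transferability bound is a triangle inequality for the distance to the polar factors.

## 3. Proposed Method

Fix $\alpha>0$. All data matrices are real and have $d$ rows. We write $\|M\|_*$ for the sum of the singular values, $\|M\|_\sigma$ for the largest one, and $\langle W,M\rangle=\operatorname{tr}(W^TM)$. Permuting columns or inserting zero columns changes neither these norms nor the column space. We may therefore assume that every block has at least $d$ columns.

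### 3.1 Motivation

The alignment score should be largest when all singular values are as large as allowed. Fix an SVD $M=U\Sigma V^T$ with $U^TU=V^TV=I_d$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, and define the *saturation* of $M$ by
$$\widehat M=\alpha UV^T.$$
Since $U$ is square,
$$\widehat M\widehat M^T=\alpha^2I_d. \tag{2}$$
Since $\widehat M-M=U(\alpha I_d-\Sigma)V^T$,
$$\|\widehat M-M\|_*=\alpha d-\|M\|_*\qquad\text{whenever }\|M\|_\sigma\le\alpha. \tag{3}$$

For completeness we recall why $\|\cdot\|_*$ obeys the triangle inequality. If $u_j,v_j$ are the columns of $U,V$, then
$$\langle W,M\rangle=\sum_j\sigma_j\,u_j^TWv_j\le\|W\|_\sigma\|M\|_*,\qquad \langle\widehat M,M\rangle=\alpha\|M\|_*. \tag{4}$$
So $\alpha\|M\|_*$ is the maximum of the linear functions $\langle W,M\rangle$ over $\|W\|_\sigma\le\alpha$, and is subadditive.

### 3.2 Transfer Bounds via Saturation

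#### 3.2.1 Domain Coherent Bound

Write $\Delta(A,B)=\|A\|_*+\|B\|_*-\|[A,B]\|_*$.

**Theorem 3.1 (Transferability).** *Let $\|A\|_\sigma\le\alpha$ and $\|B\|_\sigma\le\alpha$. Then*

**(i)** $\Delta(A,B)\le(2-\sqrt2)\alpha d$;

**(ii)** *equality holds if and only if $\|A\|_*=\|B\|_*=\alpha d$, and in that case both column spaces are $\mathbb R^d$.*

*Proof.* **(i)** By (2), $[\widehat A,\widehat B][\widehat A,\widehat B]^T=2\alpha^2I_d$. The triangle inequality and (3) give
$$\sqrt2\,\alpha d=\|[\widehat A,\widehat B]\|_*\le\|[A,B]\|_*+\|\widehat A-A\|_*+\|\widehat B-B\|_*=2\alpha d-\Delta(A,B). \tag{5}$$

**(ii)** If $\|A\|_*=\|B\|_*=\alpha d$, then $A=\widehat A$ and $B=\widehat B$ by (3). So both have rank $d$, and (5) is an equality.

Conversely, suppose (5) is an equality. It is obtained by changing one block at a time, so the step $\|[\widehat A,\widehat B]\|_*\le\|[A,\widehat B]\|_*+\|\widehat A-A\|_*$ is an equality too. Since $[A,\widehat B][A,\widehat B]^T=AA^T+\alpha^2I_d$, this says
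$$\sqrt2\,\alpha d=\sum_{j=1}^d\Big(\sqrt{\sigma_j^2+\alpha^2}+(\alpha-\sigma_j)\Big),$$
where $\sigma_j$ are the singular values of $A$. The $j$-th term is the length of the plane path $(0,0)\to(\sigma_j,\alpha)\to(\alpha,\alpha)$, which exceeds $\sqrt2\,\alpha$ unless $\sigma_j=\alpha$. Hence $\|A\|_*=\alpha d$, and by symmetry $\|B\|_*=\alpha d$. ∎

This completes the proof of the main theorem. The rest of the section treats its companion.

#### 3.2.2 Class Orthogonal Bound

**Lemma 3.2.** *For $M=[M_1,\dots,M_m]$,*
$$\|M\|_*\le\sum_{i=1}^m\|M_i\|_*\le\sqrt m\,\|M\|_*.$$
*The left inequality is an equality if the column spaces of the $M_i$ are pairwise orthogonal.*

*Proof.* The left inequality is the triangle inequality. In the orthogonal case $M^TM$ is block diagonal with blocks $M_i^TM_i$, which gives equality. For the right inequality, put $W=[\widehat M_1,\dots,\widehat M_m]$. By (2), $\|W\|_\sigma=\sqrt m\,\alpha$. By (4),
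$$\alpha\sum_i\|M_i\|_*=\langle W,M\rangle\le\sqrt m\,\alpha\|M\|_*.\qquad∎$$

#### 3.2.3 Geometry-Aware Bound

Let $Z_i^s$ and $Z_i^t$ hold the source and target features of class $i\in\{1,\dots,k\}$. Put
$$Z_i=[Z_i^s,Z_i^t],\quad Z^s=[Z^s_1,\dots,Z^s_k],\quad Z^t=[Z^t_1,\dots,Z^t_k],\quad Z=[Z^s,Z^t].$$
Call the classes *orthogonal* if the column spaces of the $Z_i$ are pairwise orthogonal. With
$$T=\sum_i\big(\|Z_i^s\|_*+\|Z_i^t\|_*\big),\qquad S=\sum_i\|Z_i\|_*,\qquad N=\|Z\|_*,$$
the class orthogonality loss is $S-N$ and the class-level domain coherence is $T-S$. The normalized objective with weight $\lambda\ge0$ is
$$\tilde{\mathcal L}_{GA}=(S-N)-\lambda(T-S).$$

**Theorem 3.3 (Trade-off).** *Let $\|Z^s\|_\sigma\le\alpha$ and $\|Z^t\|_\sigma\le\alpha$.*

**(i)** *If $\lambda\ge1+\sqrt2$, then*
$$\tilde{\mathcal L}_{GA}\ge\Big[\big((\sqrt2-2)\lambda+\sqrt2\big)\sqrt k-\sqrt2\Big]\alpha d.$$
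*Equality holds when $\|Z_i^s\|_*=\|Z_i^t\|_*=\alpha d/\sqrt k$ for all $i$. For $k\ge2$ the classes are then not orthogonal.*

**(ii)** *If $0\le\lambda\le1+\sqrt2$, then*
$$\tilde{\mathcal L}_{GA}\ge(\sqrt2-2)\lambda\alpha d.$$
*For orthogonal classes, equality holds if and only if $\lambda=0$ or $\|Z^s\|_*=\|Z^t\|_*=\alpha d$.*

*Proof.* From $ZZ^T=Z^s(Z^s)^T+Z^t(Z^t)^T\preceq2\alpha^2I_d$ we get $N\le\sqrt2\,\alpha d$. Lemma 3.2, applied to each $Z_i$ and to $[Z_1,\dots,Z_k]$, gives $N\le S$ and
$$T\le\sqrt2\,S\le\sqrt{2k}\,N\le2\sqrt k\,\alpha d. \tag{6}$$
Set $c=1-(\sqrt2-1)\lambda$, which changes sign at $\lambda=1+\sqrt2$. The first inequality of (6) gives $\tilde{\mathcal L}_{GA}\ge cS-N$.

**(i)** Here $c\le0$, so (6) gives
$$\tilde{\mathcal L}_{GA}\ge cS-N\ge(c\sqrt k-1)N\ge(c\sqrt k-1)\sqrt2\,\alpha d,$$
which is the stated bound. Under the stated norm condition $T=2\sqrt k\,\alpha d$. Then every step of (6) is an equality, and so is every step above. Moreover $S=\sqrt k\,N>N$ for $k\ge2$, so the classes are not orthogonal by Lemma 3.2.

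**(ii)** Here $0\le c\le1$, so
$$\tilde{\mathcal L}_{GA}\ge cS-N\ge(c-1)N\ge(c-1)\sqrt2\,\alpha d=(\sqrt2-2)\lambda\alpha d.$$
For orthogonal classes, Lemma 3.2 gives $S=N$ and $T=\|Z^s\|_*+\|Z^t\|_*$. Thus $\tilde{\mathcal L}_{GA}=-\lambda\,\Delta(Z^s,Z^t)$, and Theorem 3.1(ii) decides equality. ∎

## 4. Comparison and Examples

**Comparison.** The 2021 proof of Theorem 3.1 has four steps:

1. Import the partition inequality (1).
2. Prove that $x+y-\sqrt{x^2+y^2}$ is monotone, using Minkowski's inequality and $\|\cdot\|_2\le\|\cdot\|_1$.
3. Maximize this function over $[0,\alpha d]^2$.
4. Verify equality through a simultaneous SVD of $A$ and $B$.

A shorter proof of (1), such as Kong's, affects only the first step. Here (5) replaces the first three steps, and the fourth becomes the remark that $A=\widehat A$ and $B=\widehat B$. The second paragraph of our proof of (ii) is needed only for the converse, which the 2021 theorem does not assert.

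**Sharpness.** Theorem 3.1 is attained by $A=B=\alpha I_d$, and Theorem 3.3(i) by $Z_i^s=Z_i^t=\alpha I_d/\sqrt k$. For Theorem 3.3(ii), distribute the columns of $\alpha I_d$ among the classes in the same way in both domains. If $k>d$, give the remaining classes a zero column.

**The corrected equality condition.** Both earlier papers assert equality in Theorem 3.3(ii) whenever the classes are orthogonal and each $Z_i^s$ has the same column space as $Z_i^t$. Read literally, this is false for $\lambda>0$. Take $d=k=2$ and
$$Z_1^s=Z_1^t=\alpha e_1,\qquad Z_2^s=Z_2^t=\tfrac{\alpha}{2}e_2.$$
Both conditions hold and $\|Z^s\|_\sigma=\|Z^t\|_\sigma=\alpha$. Yet $\tilde{\mathcal L}_{GA}=\tfrac32(\sqrt2-2)\lambda\alpha$, which is strictly above the bound $2(\sqrt2-2)\lambda\alpha$. By Theorem 3.3(ii), the missing hypothesis is exactly $\|Z^s\|_*=\|Z^t\|_*=\alpha d$. The lower bounds and the threshold $1+\sqrt2$ are unaffected.

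## 5. Conclusion

The transferability theorem is the triangle inequality between $[A,B]$ and $[\widehat A,\widehat B]$. Its constant $2-\sqrt2$ is the difference between two sides of a unit square and the diagonal. The same saturated blocks give the trade-off theorem, whose threshold is the zero of the coefficient $1-(\sqrt2-1)\lambda$.
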